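# Sampling from the invariant law of a smooth contractive diffusion with subpolynomially many drift and adjoint evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the drift of a Langevin-type diffusion on $\mathbb R^p$ is not a gradient, its invariant law has in general no explicit density, and the fastest log-concave samplers do not apply. We consider drifts that are contractive and infinitely differentiable, with all matrix flattenings of their derivative tensors bounded independently of $p$. Examples include contractive drifts built from smooth neural networks with bounded depth and bounded spectral norms. For every $\beta>0$, we sample from the invariant law within total variation $\epsilon$ using at most $C(p/\epsilon)^\beta$ evaluations of the drift and of its vector–Jacobian product, in exact arithmetic. The constant $C$ depends on $\beta$, the contraction rate and the smoothness bounds, but not on $p$ or $\epsilon$. The algorithm integrates an ordinary differential equation driven by a smooth stationary noise. This noise is corrected recursively until the marginal law solves the stationary Fokker–Planck equation to the required order.

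## 1. Introduction

Let $b:\mathbb R^p\to\mathbb R^p$ be an $M_1$-Lipschitz vector field such that, for some $m>0$,

$$
(b(x)-b(y))^\top(x-y)\le -m\|x-y\|_2^2,\qquad \forall x,y\in\mathbb R^p. \tag{1}
$$

Two equilibria are attached to $b$. One is its unique zero $x^*$. The other is the unique invariant law $\pi$ of the diffusion

$$
dL_t=b(L_t)\,dt+\sqrt2\,dW_t. \tag{2}
$$

If $b=-\nabla f$, these are the minimiser of $f$ and the density proportional to $e^{-f}$. The first equilibrium is easy to compute whether or not $b$ is a gradient.

**Theorem 1** (Zarantonello, 1960). *The iterates $x^{(k+1)}=x^{(k)}+mM_1^{-2}b(x^{(k)})$ satisfy $\|x^{(k)}-x^*\|_2^2\le(1-m^2/M_1^2)^k\|x^{(0)}-x^*\|_2^2$.*

After running this iteration and moving the origin, we may assume that $\|b(0)\|_2\le\sqrt p$. We do so throughout.

Dalalyan (2017) asked how close sampling can come to guarantees of this kind. He obtained bounds polynomial in $p$ for the Euler discretisation of (2), known as Langevin Monte Carlo (LMC). He also showed that the Ozaki discretisation, which uses the Jacobian of the drift, has better guarantees under additional smoothness.

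For gradient drifts, the power of $p$ has since been removed. OpenAI (2026) proved that $p^{o(1)}$ queries suffice at condition number 2 and precision $1/10$, and Guo et al. (2026) extended this to targets satisfying functional inequalities. These results concern the explicit density $e^{-f}$. No such formula is available for noisy gradient descent–ascent, for recurrent networks with asymmetric weights, or for non-reciprocal particle systems. To our knowledge, the existing guarantees for general contractive drifts are polynomial in $p$, even when the drift is smooth.

We remove the power of $p$ for smooth non-gradient drifts. Call the indices of a tensor its *legs*. Splitting the legs into two nonempty groups turns the tensor into a matrix, called a flattening. Let $\|A\|_*$ be the largest spectral norm of a flattening of $A$. We assume that $b$ is infinitely differentiable and that

$$
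\|\nabla^kb(x)\|_*\le M_k,\qquad \forall x\in\mathbb R^p,\ \forall k\ge1. \tag{3}
$$

For $k=1$ this is the Lipschitz condition. For $k=2$ and a gradient drift, it is the Frobenius–Lipschitz condition on the Hessian used by Chen and Gatmiry (2023).

One *oracle call* at $(x,y)$ returns $b(x)$ and $\nabla b(x)^\top y$. Reverse-mode differentiation provides the second vector at a constant multiple of the cost of the first. Our main result, Theorem 3, states that under (1) and (3), for every $\beta>0$, precision $\epsilon$ in total variation is reached with $O((p/\epsilon)^\beta)$ oracle calls.

**Table 1.** Number of evaluations when the contraction and smoothness constants are fixed. The notation $O^*$ hides logarithmic factors, and $\beta>0$ is arbitrary.

| Method | Drift | Distance | Evaluations |
|---|---|---|---|
| LMC, warm start (Dalalyan, 2017) | gradient, Lipschitz | TV | $O^*(p\epsilon^{-2})$ |
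| LMC (Pedrotti and Whalley, 2026) | gradient, Lipschitz | $W_2$ | $O^*(p^{1/2}\epsilon^{-1})$ |
| Heun (Chen et al., 2026b) | gradient, Lipschitz | $W_2$ | $O^*(p^{1/3}\epsilon^{-2/3})$ |
| OpenAI (2026), $\epsilon=1/10$ | gradient, Lipschitz | TV | $O(p^\beta)$ |
| Theorem 3, with adjoint | any field satisfying (1), (3) | TV | $O((p/\epsilon)^\beta)$ |

The usual analysis of high-order schemes does not give such a bound. The drift $b(x)=-x+\frac12e_1\sin(p^{-1/2}\sum_i\cos x_i)$ satisfies (1) and (3), yet its iterated Laplacian $\Delta^kb$ can be of order $p^{k/2}$. Terms such as $h^k\Delta^kb$ in a weak Taylor expansion with step-size $h$ are then small only if $h\ll p^{-1/2}$, whatever the order. We avoid these terms by working with processes that are exactly stationary and smooth in time.

### 1.1. Notation

We write $\|A\|_2$ for the Hilbert–Schmidt norm of a tensor and $A:A'$ for the associated scalar product. If $A$ has at least two legs, one of which is in $\mathbb R^p$, then $\|A\|_2\le\sqrt p\,\|A\|_*$. The generator of (2) is $\mathcal L=\Delta+b^\top\nabla$, and its semigroup is $P_t$.

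We fix $\beta\in(0,1)$ and set

$$
N=p/\epsilon,\qquad \lambda=N^{-\beta/6},\qquad J=\lceil12/\beta\rceil .
$$

Since $\epsilon$ may be decreased, we can assume that $N$ exceeds any given constant. Constants may depend on $\beta$, $m$, $(M_k)$ and fixed parameters such as orders of derivatives or moments. They never depend otherwise on $b$, nor on $p$ or $\epsilon$. The relation $x\lesssim y$ means that, for every $\gamma>0$, we have $x\le C_\gamma N^\gamma y$.

## 2. Background on dynamics driven by smooth noise

Let $W^0,W^1,\dots$ be independent two-sided Brownian motions in $\mathbb R^p$, called *channels*. Their number will depend only on $\beta$. A *profile* $v=(v^a)$ is a family of scalar functions in $L^2(\mathbb R)$, and $Z(v)=\sum_a\int v^a\,dW^a$.

For a functional $A$ of the noise, $A(t)$ denotes its shift by time $t$, so that $A=A(0)$. Likewise, $v_t=v(\cdot-t)$. We call $A$ *causal* if it depends only on increments before time 0.

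The Malliavin derivative $D$ adds one Hilbert-space leg to a tensor. Pairing that leg with a profile $v$ gives $\partial_vA=(\partial_{v,i}A)_{i\le p}$, which has one new leg in $\mathbb R^p$. For a chosen leg $i$ of $A$, the divergence

$$
\delta_vA=\sum_{i=1}^p\big(A_iZ_i(v)-\partial_{v,i}A_i\big)
$$

removes that leg. The duality and commutation rules (Nualart, 2006, Section 1.3) read

$$
\mathbf E[\delta_vA:F]=\mathbf E[A:\partial_vF],\qquad \partial_w\delta_vA=\delta_v\partial_wA+\langle v,w\rangle A. \tag{4}
$$

We measure random tensors with legs in $\mathbb R^p$ in two ways.

- $A\in O_*(s)$ means that $(\mathbf E\|D^kA\|_*^q)^{1/q}\lesssim s$ for all $k\ge0$ and $q\ge1$. For a vector, only $k\ge1$ is required.
- $A\in O_2(s)$ means that $(\mathbf E\|D^kA\|_2^q)^{1/q}\lesssim s\sqrt p$ for all $k\ge0$ and $q\ge1$.

For tensors with at least two legs, $O_*(s)\subset O_2(s)$. The first class controls products, and the second measures the progress of our iteration.

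**Lemma 1.**

*(a) Let $A\in O_*(s)$ have at least two legs, and contract one of them with one leg of $A'$. The result is in $O_2(ss')$ if $A'\in O_2(s')$. It is in $O_*(ss')$ if $A'\in O_*(s')$ and $A'$ has at least two legs.*

*(b) The operator $\partial_v$, and the operator $\delta_v$ on tensors with at least two legs, map $O_*(s)$ into $O_*(s\|v\|)$ and $O_2(s)$ into $O_2(s\|v\|)$.*

*(c) Let $X,\bar X\in O_*(1)$ be vectors with $\bar X-X\in O_2(s)$. Then, for every $k\ge0$, $\nabla^kb(X)\in O_*(1)$ and $\nabla^kb(\bar X)-\nabla^kb(X)\in O_2(s)$.*

Proofs not given immediately are in Section 7.

Fix a smooth probability density $\rho$ with compact support in $(-1,0)$, and regard it as a profile in channel 0. Put $\zeta=\sqrt2\,Z(\rho)$. A causal vector $c\in O_*(\lambda^2)\cap O_2(\lambda^2)$ is called a *corrector*. We study the equation

$$
\dot X(t)=\lambda^2b(X(t))+\lambda\{\zeta(t)+c(t)\}. \tag{5}
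$$

For $c=0$, this is (2) with time measured in units of $\lambda^2$ and the white noise smoothed over one unit. Define

$$
\mathcal TA=\sqrt2\int_{-1}^0\partial_\rho A(t)\,dt,\qquad B=\lambda\,\mathcal T[b(X)].
$$

The operator $\mathcal T$ adds one leg and preserves both size classes.

**Lemma 2.** *For every corrector $c$, equation (5) has a stationary causal solution $X\in O_*(1)$ with $(\mathbf E\|X\|_2^q)^{1/q}\lesssim\sqrt p/\lambda$. If $v$ is supported in $[-d,0]$, then $\partial_vX=\lambda(r_vI_p+Q_v)$, where*

$$
r_v=\sqrt2\int_{-\infty}^0\langle v,\rho_t\rangle\,dt,\qquad Q_v=\int_{-d}^0\partial_v\{\lambda b(X(t))+c(t)\}\,dt. \tag{6}
$$

*Suppose that $d$ and $\|v\|$ are bounded by constants. Then $B,Q_v\in O_*(\lambda^2)$. If moreover $\bar c$ is a corrector with $\bar c-c\in O_2(s)$, the corresponding matrices satisfy*

$$
\bar Q_v-Q_v\in O_2(s),\qquad \bar B-B\in O_2(\lambda s). \tag{7}
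$$

The function $t\mapsto\langle\rho,\rho_t\rangle$ is even and has integral one, so $r_\rho=1/\sqrt2$. If $v$ is supported in $(-\infty,-1]$, then $r_v=\sqrt2\int v^0$. If $v^0=0$, then $r_v=0$.

Let $\varphi$ be smooth with bounded derivatives of all positive orders. For a random tensor $A$ with $k$ legs, set

$$
[A]=\lambda^{k-1}\,\mathbf E\big[A:\nabla^k\varphi(X)\big].
$$

We extend the bracket linearly to finite formal sums of tensors of different orders. For such sums, the size classes are understood componentwise. Duality and the chain rule give

$$
[\delta_vA]=r_v[A]+[Q_vA], \tag{8}
$$

where $Q_v$ acts on the chosen leg. Since $\zeta=\sqrt2\,\delta_\rho I_p$, we obtain

$$
[\zeta]=\lambda\mathbf E\Delta\varphi(X)+[B]+[\mathcal Tc].
$$

On the other hand, $\mathbf E\varphi(X(t))$ is constant in $t$, so (5) yields $\lambda\mathbf E\,b(X)^\top\nabla\varphi(X)+[\zeta]+[c]=0$. Therefore

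$$
-\lambda\,\mathbf E\mathcal L\varphi(X)=[B]+[c]+[\mathcal Tc]. \tag{9}
$$

Our task is to choose $c$ so that the right-hand side nearly vanishes for all $\varphi$.

## 3. Nonasymptotic bounds on the error of the corrected dynamics

### 3.1. Cancelling a given defect

By (8), a suitable divergence lowers the order of a tensor while almost preserving its bracket. A divergence contains a trace, however, whose direct evaluation would cost $p$ oracle calls. We therefore randomise the trace.

Let $u=\rho_{-1}/\sqrt2$ in channel 0. Let $g=\rho/\|\rho\|$ in a channel on which $A$ does not depend, and put $G=Z(g)$. For a chosen leg $i$, define

$$
\Lambda A=\sum_iA_iZ_i(u)-\sum_{i,l}(\partial_{u,l}A_i)\,G_lG_i=\delta_uA-\delta_g\delta_g\partial_uA. \tag{10}
$$

In the last expression, the inner $\delta_g$ acts on the leg $l$ and the outer one on the leg $i$. The two traces cancel, which proves the equality. By Lemma 1, $\Lambda$ preserves both size classes.

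Let $\Lambda_t$ be the same operator with profiles $u_t$ and $g_t$. For $t\in[-1,0]$ we have $r_{u_t}=1$ and $r_{g_t}=0$, so (8) gives

$$
[\Lambda_tA]=[A]+[Q_{u_t}A]-[Q_{g_t}\delta_{g_t}\partial_{u_t}A]. \tag{11}
$$

Furthermore, $\partial_\rho$ commutes with $\Lambda_t$, because $\langle\rho,u_t\rangle=\langle\rho,g_t\rangle=0$. This is the reason for delaying $u$ by one unit of time.

If $A$ has $k\ge2$ legs, let $\Pi A$ be the vector obtained by applying $\Lambda$ to it $k-1$ times. Each application uses a channel that has not been used before. Set

$$
\Gamma S=\sum_{l=0}^{2J-1}(-1)^l\,\Pi\mathcal T^lS .
$$

**Lemma 3.** *Let $S\in O_*(\lambda^2)\cap O_2(s)$ be a formal sum of causal tensors with at least two legs. Then $\Gamma S$ is a corrector belonging to $O_2(s)$. For the solution $X$ associated with any corrector $c$,*

$$
[\Gamma S]+[\mathcal T\Gamma S]=[S]-[\mathcal T^{2J}S]+[\mathcal E_c(S)]. \tag{12}
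$$

*Here $\mathcal E_c(S)$ is a finite sum of terms $Q_vA$ and of integrals of such terms over $t\in[-1,0]$. The profiles $v$ are among the $u_t$ and $g_t$. The tensors $A$ are causal, have at least two legs, belong to $O_*(\lambda^2)\cap O_2(s)$, and do not depend on $c$.*

*Proof.* The size claims follow from Lemma 1(b). Repeated use of (11) with $t=0$ shows that $[\Pi A]$ equals $[A]$ plus terms of the stated form.

Let $\Pi_t$ be the composition of the operators $\Lambda_t$. By commutation,

$$
\mathcal T\Pi A=\sqrt2\int_{-1}^0\Pi_t\,\partial_\rho A(t)\,dt,
$$

where $\Pi_t$ leaves the leg created by $\partial_\rho$ untouched. Hence (11) also shows that $[\mathcal T\Pi A]$ equals $[\mathcal TA]$ plus terms of the stated form. Apply both facts to $A=\mathcal T^lS$. The leading terms $\sum_l(-1)^l([\mathcal T^lS]+[\mathcal T^{l+1}S])$ telescope to $[S]-[\mathcal T^{2J}S]$. $\square$

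### 3.2. The recursion

Start with $c_0=0$. Given $c_j$, let $X_j$, $B_j$ and $\mathcal E_j$ be the associated objects, and define

$$
S_j=B_j-\sum_{i<j}\{S_i+\mathcal E_j(S_i)\},\qquad c_{j+1}=c_j-\Gamma S_j. \tag{13}
$$

The corrector $c_j$ involves only $X_0,\dots,X_{j-1}$. Each $X_j$ therefore solves a contractive equation with an external forcing.

**Proposition 1.** *For every $j\le J$, $c_j$ is a corrector and $S_j\in O_*(\lambda^2)\cap O_2(\lambda^{j+2})$. With brackets evaluated at $X_J$,*

$$
-\lambda\,\mathbf E\mathcal L\varphi(X_J)=[S_J]+\sum_{i<J}[\mathcal T^{2J}S_i]. \tag{14}
$$

*Proof.* Lemmas 1–3 show by induction that $S_j\in O_*(\lambda^2)$ and that $c_{j+1}$ is a corrector. Identity (14) follows on inserting $c_J=-\sum_{i<J}\Gamma S_i$ in (9) and using (12).

It remains to prove the $O_2$ bound, which holds for $S_0=B_0$. Definition (13) gives

$$
S_{j+1}=(B_{j+1}-B_j)-\sum_{i<j}\{\mathcal E_{j+1}(S_i)-\mathcal E_j(S_i)\}-\mathcal E_{j+1}(S_j).
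$$

Suppose that $S_j\in O_2(s)$, so that $c_{j+1}-c_j\in O_2(s)$. By (7), the first difference is in $O_2(\lambda s)$. Each term in the sum is a difference of matrices $Q_v$, which is in $O_2(s)$, contracted with a tensor in $O_*(\lambda^2)$. Each term of $\mathcal E_{j+1}(S_j)$ is a matrix in $O_*(\lambda^2)$ contracted with a tensor in $O_2(s)$. Thus $S_{j+1}\in O_2(\lambda s)$. $\square$

We have not shown that the tensors $\mathcal T^{2J}S_i$ in (14) are small. Their brackets are small nevertheless, because they have many legs and each leg can be integrated by parts over a long time window. This leads to the following bound.

**Theorem 2.** *Assume (1) and (3). Let $\xi\sim\mathcal N(0,I_p)$ be independent of the noise, and let $\nu$ be the law of $X_J+N^{-2}\xi$. Then*

$$
\|\nu-\pi\|_{\rm TV}\lesssim\sqrt p\,(\lambda^J+N^{-2})\le 2N^{-3/2}.
$$

## 4. Discretisation and guarantees on the number of evaluations

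Two properties make $X_J$ cheap to compute: the correctors contain no traces, and all the processes involved vary slowly in time.

Let $\Phi_i(t,s)$ be the propagator of $\dot y=\lambda^2\nabla b(X_i(t))\,y$. Let $Z^a(t)=\int\rho(s-t)\,dW^a_s$. A *tree of level $j$* is a finite tree whose vertices carry tensors from the list

$$
I_p,\qquad Z^a(t),\qquad \nabla^kb(X_i(t))\ \ (k\ge1),\qquad \Phi_i(t,s)\ \ (s\le t),\qquad\text{with } i<j.
$$

Each edge contracts one leg of each of its endpoints. A *tree integral* is a finite sum of trees, each integrated over its time arguments in $[-d,0]$ against a deterministic signed measure that does not depend on $b$. The number and sizes of the trees, the length $d$ and the total variations of the measures must be bounded by constants.

**Lemma 4.** *For every $j\le J$, the corrector $c_j$ is a tree integral of level $j$.*

**Lemma 5.** *Let $V$ be one of $Z^a$, $c_i$ or $\nabla^kb(X_i)$, with $k\ge0$. The process $V(t)$ has smooth paths. There is a constant $C$, independent of $r$, such that $\mathbf E\|V^{(r)}(t)\|_2^2\le C_rN^C$ for all $r\ge1$.*

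The exponent in Lemma 5 does not grow with $r$. Piecewise polynomial interpolation on a mesh of size $N^{-\gamma}$, with $\gamma$ as small as we like, can therefore reach any polynomial accuracy. Exact stationarity is essential here.

**Proposition 2.** *Let $\kappa,\gamma,L>0$ and $j\le J$. For $N$ large enough, $O(\lambda^{-2}N^\gamma)$ oracle calls suffice to compute a piecewise polynomial $\widetilde X_j$ such that, with probability at least $1-N^{-\kappa}$,*

$$
\sup\big\{\|\widetilde X_j(t)-X_j(t)\|_2:\ -L\lambda^{-2}\log N\le t\le0\big\}\le N^{-\kappa}.
$$

*The computation uses $O(\lambda^{-2}N^\gamma)$ values $Z^a(t)$ at deterministic times and $O(p\lambda^{-2}N^\gamma)$ arithmetic operations.*

Here and below, arithmetic is exact. Scalar coefficients that do not depend on $b$, such as quadrature weights, are regarded as precomputed.

**Theorem 3.** *For every $\beta>0$, $m>0$ and sequence $(M_k)$, there is a constant $C$ with the following property. For all $p\ge1$ and $\epsilon\in(0,1/2)$, there is a randomised algorithm that, given any drift satisfying (1), (3) and $\|b(0)\|_2\le\sqrt p$, returns a vector whose law is within $\epsilon$ of $\pi$ in total variation. On every run it makes at most*

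$$
C\,(p/\epsilon)^\beta
$$

*oracle calls, and at most $Cp\,(p/\epsilon)^\beta$ further arithmetic operations and scalar Gaussian draws.*

*Proof.* We may take $\beta<1$. Apply Proposition 2 with $j=J$, $\kappa=4$, $L=1$ and $\gamma=\beta/6$, and return $\widetilde X_J(0)+N^{-2}\xi$. This takes $O(N^{\beta/2})$ calls. The $O(N^{\beta/2})$ required vectors $Z^a(t)$ are jointly Gaussian with a known scalar covariance matrix, so they can be drawn with $O(pN^\beta)$ operations.

Two Gaussian laws with covariance $N^{-4}I_p$ and means at most $N^{-4}$ apart are within $N^{-2}$ in total variation. By Theorem 2, the total error is at most $N^{-4}+N^{-2}+CN^{-5/4}$. For $N$ large enough, this is smaller than $1/N\le\epsilon$. $\square$

## 5. Possible extensions and examples

### 5.1. Drifts for which no adjoint is needed

Suppose that $b=\sum_lA_l\nabla f_l$ has a bounded number of terms. Assume that the matrices $A_l$ are known and have bounded norms, that each $\nabla f_l$ satisfies (3), and that $b$ satisfies (1). Then $\nabla b(x)^\top y=\sum_l\nabla^2f_l(x)A_l^\top y$ is a sum of directional derivatives of gradients.

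The adjoint enters the algorithm only through the difference quotients of Section 7.3, which can now be formed from the $\nabla f_l$. Thus $O((p/\epsilon)^\beta)$ gradient evaluations suffice. This covers noisy descent–ascent on a strongly convex–concave function whose gradient satisfies (3).

### 5.2. Anisotropic noise

Replace $dW_t$ in (2) by $\sigma\,dW_t$, where $\sigma$ is a known constant matrix with $\|\sigma\|$ and $\|\sigma^{-1}\|$ bounded. In the variable $\sigma^{-1}x$, the noise is isotropic and (3) still holds. Condition (1) holds for an equivalent scalar product.

We use (1) only for the exponential contraction of differential equations, the gradient bound (15), and the contraction of the collocation step. All three hold in the equivalent norm, up to constants. The bound on the number of oracle calls therefore remains valid.

### 5.3. Examples

By the chain rule and the product inequality in the proof of Lemma 1(a), condition (3) is preserved by sums and compositions, whatever the intermediate dimensions. It holds for linear maps of bounded spectral norm. It also holds for coordinatewise maps with bounded derivatives, since the flattenings of a diagonal tensor have norm equal to its largest absolute entry.

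*Example 1: neural networks.* Let $b(x)=-x+F(x)$. Here $F$ is a network of bounded depth and arbitrary width, with weight matrices of bounded spectral norm and activations such as $\tanh$ or softplus. If the Lipschitz constant of $F$ is at most $1-m$, Theorem 3 applies. A basic case is $b(x)=-x+A\tanh(x+a)$ with $\|A\|\le1-m$ and $A$ not symmetric.

*Example 2: local interactions.* Suppose that each $b_i$ depends on a bounded number of coordinates and has uniformly bounded derivatives of each positive order. Suppose also that each coordinate enters a bounded number of the $b_i$. Then $b$ is a block-diagonal map composed with a bounded linear map, so (3) holds. Theorem 3 applies whenever (1) does.

## 6. Summary and conclusion

Under contraction and the smoothness condition (3), and with access to vector–Jacobian products, sampling from the invariant law requires fewer evaluations than any power of $p/\epsilon$. Neither a density, nor reversibility, nor a warm start is needed.

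The result has limitations. Condition (3) is much stronger than a Lipschitz bound, so Theorem 3 does not contain the theorem of OpenAI (2026). We do not determine what adjoints can achieve for merely Lipschitz drifts, nor whether they are necessary under (3). The constant grows rapidly as $\beta$ decreases, and we have not tracked its dependence on $m$. The theorem is a statement about complexity, and we make no claim of practical efficiency.

Among earlier analyses, Girsanov and synchronous coupling arguments, such as those of Dalalyan (2017), He et al. (2020) and Li et al. (2022), lend themselves to non-gradient drifts but give polynomial bounds. The faster samplers of Chen et al. (2026a, b, c) are formulated for Gibbs measures. Collocation along smooth Hamiltonian trajectories was used for sampling by Lee et al. (2018), and was combined with Gaussian smoothing by Chen et al. (2026a). Gaussian smoothing and high-order Picard approximation also underlie OpenAI (2026). Our discretisation follows this line of work.

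Several other ingredients are classical. Smooth approximations of the noise go back to Wong and Zakai (1965). Identity (8) is the Furutsu–Novikov formula, and the leading defect $B$ is familiar from the theory of coloured noise (Novikov, 1965; Hänggi and Jung, 1995). Cancelling the bias of an invariant law order by order is the principle of Talay and Tubaro (1990), Abdulle et al. (2014) and Laurent and Vilmart (2020). The random trace in (10) is the Gaussian version of the estimator of Hutchinson (1989).

Bounds in terms of flattenings are standard for matrix-valued Gaussian chaos (Haagerup and Pisier, 1993). We understand that similar tensor estimates are used in OpenAI (2026), and we claim no novelty for Lemma 1. Our contribution is the recursion (13) on exactly stationary processes, together with its error analysis and its implementation at subpolynomial cost.

## 7. Postponed proofs and some technical results

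### 7.1. Auxiliary results

*Proof of Lemma 1.* (a) Denote the contraction by $A\cdot A'$. Viewing $A$ as an operator acting on the contracted leg gives $\|A\cdot A'\|_2\le\|A\|_*\|A'\|_2$.

Now let both tensors have at least two legs, and split the free legs into two nonempty groups. Some free leg of $A$ and some free leg of $A'$ lie in different groups. Call these groups input and output, respectively. The flattening of $A\cdot A'$ is then a composition of two maps, each tensored with an identity:

- $A$, from its input legs to its output legs and the contracted leg;
- $A'$, from its input legs and the contracted leg to its output legs.

Both maps are flattenings, so $\|A\cdot A'\|_*\le\|A\|_*\|A'\|_*$. The Leibniz rule and Hölder's inequality give (a).

(b) We may take $\|v\|=1$. The claims on $\partial_v$ are immediate. The $O_2$ claim on $\delta_v$ follows from the continuity of the Hilbert-valued divergence from $\mathbb D^{k+1,q}$ to $\mathbb D^{k,q}$, for $q>1$, with a constant depending only on $k$ and $q$ (Nualart, 2006, Proposition 1.5.7).

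For the $O_*$ claim, note that $D^k\delta_vA$ is the sum of $\delta_vD^kA$ and $k$ isometric copies of $D^{k-1}A$. It is therefore enough to bound a flattening $F$ of $\delta_vA'$, where $A'=D^kA$ has at least three legs. For an integer $q\ge1$,

$$
\mathbf E\|F\|^{2q}\le\mathbf E\operatorname{tr}\big((FF^\top)^q\big).
$$

The trace is a contraction of $2q$ copies of $\delta_vA'$ arranged in a cycle. Remove the divergences one at a time using (4). The chosen leg of each copy either differentiates another copy or is paired with the chosen leg of another copy. We obtain a sum of expectations of complete contractions, whose number depends only on $q$. Each contraction involves $2q$ tensors $\partial_v^lA'$ with $l<2q$. It contains the original cycle, and no edge joins a tensor to itself.

Number the tensors along the cycle. View the first as a vector and the last as a linear form. View each of the others as an operator from its legs joined to earlier tensors to its legs joined to later ones. Both sets of legs are nonempty, thanks to the cycle. The contraction is thus bounded by the Hilbert–Schmidt norms of the first and last tensors times the norms $\|\cdot\|_*$ of the others. This is at most $p$ times the product of all the norms $\|\cdot\|_*$.

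Hölder's inequality now gives $(\mathbf E\|F\|^{2q})^{1/2q}\lesssim p^{1/2q}s$. Since $q$ is arbitrary and $p\le N$, the claim follows.

(c) By the chain rule, each derivative of $\nabla^kb(X)$ is a sum of tensors $\nabla^{k+l}b(X)$ contracted successively with $l$ derivatives of $X$. The first claim follows from (3) and the product inequality above. For the second, write the difference as

$$
\int_0^1\nabla^{k+1}b\big(X+\theta(\bar X-X)\big)\,d\theta\cdot(\bar X-X)
$$

and use (a). $\square$

*Proof of Lemma 2.* By (1), every solution of (5) satisfies

$$
\tfrac{d}{dt}\|X\|_2\le-m\lambda^2\|X\|_2+\lambda^2\sqrt p+\lambda\|\zeta+c\|_2 ,
$$

and two solutions approach each other at rate $m\lambda^2$. Hence the solutions started from 0 at time $-t_0$ converge in every $L^q$ as $t_0\to\infty$. The limit is stationary and causal, and it has the stated moments. The derivative bounds below hold uniformly for these approximating solutions, which justifies differentiating the limit.

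The propagator satisfies $\|\Phi(0,t)\|\le e^{m\lambda^2t}$ for $t\le0$. Differentiating (5) gives

$$
D^kX=\int_{-\infty}^0\Phi(0,t)\big\{\lambda^2F_k(t)+\lambda D^k\zeta(t)+\lambda D^kc(t)\big\}\,dt .
$$

Here $F_1=0$, and $F_k$ collects the terms of $D^k[b(X)]$ that involve only derivatives of $X$ of order less than $k$.

The term in $\zeta$ vanishes for $k\ge2$. For $k=1$, the inequalities of Cauchy–Schwarz and Young bound its operator norm by $\sqrt2\lambda(2m\lambda^2)^{-1/2}=m^{-1/2}$. The term in $c$ has size $\lambda\cdot\lambda^{-2}\cdot\lambda^2=\lambda$. The term in $F_k$ has size 1 by induction on $k$. Thus $X\in O_*(1)$.

By causality, $\partial_vX(-d)=0$. For $t\in[-d,0]$ we therefore have

$$
\partial_vX(t)=\lambda\int_{-d}^t\partial_v\{\lambda b(X(r))+\zeta(r)+c(r)\}\,dr .
$$

This proves (6). For bounded $d$ and $\|v\|$, it also gives $\partial_vX(t)\in O_*(\lambda)$. Consequently $\lambda\partial_vb(X(t))\in O_*(\lambda^2)$, and $B,Q_v\in O_*(\lambda^2)$.

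The difference $Y=\bar X-X$ solves $\dot Y=\lambda^2HY+\lambda(\bar c-c)$, where $H=\int_0^1\nabla b(X+\theta Y)\,d\theta$. The matrix $H$ is in $O_*(1)$, and its symmetric part is at most $-mI_p$. Variation of constants and induction on the number of derivatives give $Y\in O_2(s/\lambda)$. The last display and Lemma 1(c) then give $\partial_vY(t)\in O_2(\lambda s)$. Therefore

$$
\lambda\partial_v\{b(\bar X)-b(X)\}=\lambda\{\nabla b(\bar X)-\nabla b(X)\}\,\partial_v\bar X+\lambda\nabla b(X)\,\partial_vY\in O_2(\lambda s)
$$

at every time in $[-d,0]$. Integration yields (7). $\square$

### 7.2. Proof of the result concerning the corrected dynamics

*Proof of Theorem 2.* All brackets are evaluated at $X_J$. In channel 0, take the long profile

$$
v=\frac{\lambda}{\sqrt2}\,\mathbf 1_{[-1-1/\lambda,\,-1]} .
$$

Then $r_v=1$ and $\|v\|\le\lambda^{1/2}$. Since $b(X_J)\in O_*(1)$, formula (6) gives $Q_v\in O_*(\lambda^{1/2})$.

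For $A\in O_2(s)$ with $k\ge2$ legs, identity (8) reads $[A]=[\delta_vA]-[Q_vA]$. Both tensors on the right are in $O_2(\lambda^{1/2}s)$. Iterate this identity $2n$ times, stopping on any branch that reaches a vector. Reaching a vector takes at least $k-1$ steps. Hence, for every fixed $n$,

$$
|[A]|\lesssim s\sqrt p\,\Big(\lambda^{(k-1)/2}\sup\|\nabla\varphi\|_2+\lambda^n\max_{2\le l\le k}\sup\|\nabla^l\varphi\|_2\Big).
$$

Let $\psi$ be a 1-Lipschitz $C^2$ function with bounded Hessian. Put $\eta=N^{-2}$ and $\varphi(x)=\mathbf E\psi(x+\eta\xi)$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\nabla^l\varphi\|_2\le\sqrt{(l-1)!}\,\eta^{1-l}$.

The number of legs in (14) is bounded by a constant, so a large enough $n$ makes the second term negligible. We have $S_J\in O_2(\lambda^{J+2})$, while each $\mathcal T^{2J}S_i$ is in $O_2(\lambda^2)$ and has at least $2J+2$ legs. It follows that $|\mathbf E\mathcal L\varphi(X_J)|\lesssim\sqrt p\,\lambda^J$. Moreover,

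$$
|\nu(\mathcal L\psi)-\mathbf E\mathcal L\varphi(X_J)|\le\mathbf E\|b(X_J+\eta\xi)-b(X_J)\|_2\le M_1\eta\sqrt p .
$$

Thus $|\nu(\mathcal L\psi)|\lesssim\sqrt p\,(\lambda^J+\eta)$, uniformly in $\psi$.

Now let $F$ be smooth and compactly supported, with $|F|\le1$. Synchronous coupling gives $\|\nabla P_s\psi\|_2\le e^{-ms}P_s\|\nabla\psi\|_2$. Therefore

$$
1\ge P_tF^2-(P_tF)^2=2\int_0^tP_s\|\nabla P_{t-s}F\|_2^2\,ds\ge\frac{e^{2mt}-1}{m}\,\|\nabla P_tF\|_2^2. \tag{15}
$$

The Lipschitz constant of $P_tF$ thus has integral at most $2/\sqrt m$ over $t>0$. Apply the preceding bound inside the identity $\pi(F)-\nu(F)=\int_0^\infty\nu(\mathcal LP_tF)\,dt$, and take the supremum over $F$. Finally, $\lambda^J\le N^{-2}$ and $p\le N$. $\square$

### 7.3. Proofs of the results concerning the discretisation

*Proof of Lemma 4.* Tree integrals of a given level are closed under sums, contraction of two of them along one leg, bounded backward shifts, and integration over such shifts. Let $v$ be a bounded backward shift of $\rho$, $u$ or $g$, supported in $[-d,0]$. Then $\partial_vZ^a(t)$ is a bounded multiple of $I_p$, and

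$$
\begin{aligned}
\partial_v\nabla^kb(X_i(t))&=\nabla^{k+1}b(X_i(t))\cdot\partial_vX_i(t),\\
\partial_v\Phi_i(t,s)&=\lambda^2\int_s^t\Phi_i(t,r)\,\{\nabla^2b(X_i(r))\cdot\partial_vX_i(r)\}\,\Phi_i(r,s)\,dr,\\
\partial_vX_i(t)&=\lambda\int_{\min(t,-d)}^t\Phi_i(t,s)\,\partial_v\{\zeta(s)+c_i(s)\}\,ds .
\end{aligned} \tag{16}
$$

We prove by induction that $c_j$ has level $j$ and that level $j$ is closed under $\partial_v$. Both facts are clear for $j=0$.

Suppose that they hold up to $j$. By (16), differentiating a vertex of a tree of level $j+1$ replaces it by a tree integral of level $j+1$ with one more free leg. Thus level $j+1$ is closed under $\partial_v$, and hence under $\mathcal T$. It is closed under $\Lambda_t$ by the first expression in (10).

Level $j+1$ also contains $B_j$ and the matrices $Q_v$ associated with $X_j$. In (11), the tensor $\delta_{g_t}\partial_{u_t}A$ is simply $\partial_{u_t}A$ contracted with $Z(g_t)$, because $A$ does not depend on that channel. By (13), $S_j$ and $c_{j+1}$ have level $j+1$. $\square$

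*Proof of Lemma 5.* We first claim that, in each channel, the derivative has the form

$$
D_sV=\int\rho(s-t)\,\mu(dt),
$$

where $\mu$ is a random tensor-valued measure whose total variation has $L^q$ norm at most $C_qN^C$ for every $q$.

This is clear for $Z^a$. It passes from $c_i$ to $X_i$ through the identity

$$
DX_i=\lambda\int_{-\infty}^0\Phi_i(0,t)\,D\{\zeta(t)+c_i(t)\}\,dt .
$$

It then passes to $\nabla^kb(X_i)$ and $\Phi_i$ by the first two formulae in (16), with $D$ in place of $\partial_v$. Finally, it passes to $c_{i+1}$ by Lemma 4 and the Leibniz rule. This proves the claim. Derivatives in $s$ fall only on $\rho$, so $\|\partial_s^{2r}D_sV\|_{L^2}\le C_rN^C$ with $C$ independent of $r$.

Let $f_n$ be the symmetric kernels of the Wiener chaos expansion of $V$, and let $\hat f_n$ be their unitary Fourier transforms. A time shift translates all $n$ arguments of $f_n$. By symmetry and the Cauchy–Schwarz inequality,

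$$
\begin{aligned}
\mathbf E\|V^{(r)}\|_2^2&=\sum_{n\ge1}n!\int|\omega_1+\dots+\omega_n|^{2r}\|\hat f_n\|_2^2\,d\omega\le\sum_{n\ge1}n!\,n^{2r}\int|\omega_1|^{2r}\|\hat f_n\|_2^2\,d\omega\\
&\le\Big(\sum_{n\ge1}n!\,n^{4r}\|f_n\|^2\Big)^{1/2}\Big(\sum_{n\ge1}n!\int|\omega_1|^{4r}\|\hat f_n\|_2^2\,d\omega\Big)^{1/2}.
\end{aligned}
$$

The first sum in the last line is at most $C_r\sum_{l=1}^{4r}\mathbf E\|D^lV\|_2^2\lesssim p$, because $V\in O_*(1)$. The second is at most $\|\partial_s^{2r}D_sV\|_{L^2}^2$. This proves the bound, and the existence of all mean-square derivatives. Smoothness of the paths follows by Sobolev embedding. $\square$

*Proof of Proposition 2.* We argue by induction on $j$. Call an error *negligible* if, for any prescribed $\kappa'$, the tuning constants can be chosen so that it is at most $N^{-\kappa'}$ with probability at least $1-N^{-\kappa'}$. All time intervals below have length at most $N$. By the moment bounds and (5), the processes $Z^a$ and $X_i$ are bounded on such intervals by a fixed power of $N$, outside an event of probability smaller than any power of $N$.

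Let $\mathcal I$ denote piecewise polynomial interpolation at $r$ Gauss–Legendre nodes on cells of length $\tau=N^{-\gamma'}$. On each cell,

$$
\sup\|V-\mathcal IV\|_2\le C_r\tau^{r-1}\int\|V^{(r)}(t)\|_2\,dt .
$$

For every fixed $\gamma'>0$, Lemma 5 and Markov's inequality show that this error is negligible, uniformly over the cells, when $r$ is a large enough constant.

*Step 1: evaluating $c_j(t)$ at one time.* The norm of a tree is at most the product of the Hilbert–Schmidt norms of its vertices. These norms are polynomial in $N$, so negligible changes of the vertices change the tree negligibly. We make four replacements, choosing their accuracies in the order listed.

1. Replace each propagator by the first $n$ terms of its Peano–Baker series. The error in spectral norm is $O(\lambda^{2n})$. The resulting trees contain no propagators, and their number of vertices is at most a constant $n_0$.
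2. Replace each vertex by its interpolant with $\tau=N^{-\gamma/(2n_0)}$. By multilinearity, the tree integral becomes a linear combination of $O(N^{\gamma/2})$ trees evaluated at nodes. The coefficients are bounded and do not depend on $b$.
3. Replace $X_i$, for $i<j$, by the approximation $\widetilde X_i$ given by the induction hypothesis. These approximations are computed once, on a long enough interval.
4. Evaluate each tree from its leaves towards its single free leg. At a vertex $\nabla^kb(x)$, all legs but one are then contracted with known vectors. If the remaining leg is the output leg of $b$, the result is a mixed directional derivative of $b$. Otherwise, it is a mixed directional derivative of $x\mapsto\nabla b(x)^\top y$. In either case, replace it by a difference quotient. This takes at most $2^k$ calls, and (3) makes the error negligible for polynomially small increments.

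We obtain a value $\tilde c_j(t)$ with negligible error from $O(N^{\gamma/2})$ calls.

*Step 2: integrating (5).* Take cells of length $\tau=N^{-\gamma/4}$, and put $\theta=\lambda^2\tau$. On a cell $[t,t+\tau]$, starting from $x$, set $y^0\equiv x$ and

$$
y^{l+1}(s)=x+\int_t^s\mathcal I\big\{\lambda^2b(y^l)+\lambda\zeta+\lambda\tilde c_j\big\},\qquad l=0,\dots,r-1 .
$$

Let $\widetilde X_j=y^r$ on this cell, and start the next cell from $y^r(t+\tau)$.

Suppose first that $x=X_j(t)$. The interpolation errors of $b(X_j)$, $\zeta$ and $c_j$ are negligible, and so is $\tilde c_j-c_j$ at the nodes. Up to a negligible term, each iteration therefore multiplies $\sup\|y^l-X_j\|_2$ by at most $C_r\theta$. The local error $\sup\|y^r-X_j\|_2$ is negligible for large $r$.

Next consider two starting points that differ by $e$. The corresponding iterates differ by $e+O(\theta\|e\|_2)$ throughout the cell. The Gauss–Legendre weights are positive and sum to $\tau$. By (1), the squared distance between the two endpoints is thus at most

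$$
\{1-2m\theta+O(\theta^2)\}\,\|e\|_2^2 .
$$

For large $N$, one step contracts distances by the factor $1-m\theta/2$.

Start from $x=0$ at time $-L'\lambda^{-2}\log N$. The local errors are amplified by at most $O(1/\theta)$ in total, so they remain negligible. By time $-L\lambda^{-2}\log N$, the initial error has been multiplied by $O(N^{-m(L'-L)/2})$, which makes it negligible for large $L'$.

There are $O(\lambda^{-2}N^{\gamma/4}\log N)$ cells, and each takes $O(N^{\gamma/2})$ calls, Gaussian values and vector operations. This gives the stated cost. $\square$

## References

Abdulle, A., Vilmart, G. and Zygalakis, K. C. (2014) High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.*, **52**, 1600–1622.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026a) Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b) Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

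Chen, F., Chewi, S., Rakhlin, A. and Zhang, M. S. (2026c) Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

Chen, Y. and Gatmiry, K. (2023) When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

Dalalyan, A. S. (2017) Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Statist. Soc. B*, **79**, 651–676.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026) Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Haagerup, U. and Pisier, G. (1993) Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, **71**, 889–925.

Hänggi, P. and Jung, P. (1995) Colored noise in dynamical systems. *Adv. Chem. Phys.*, **89**, 239–326.

He, Y., Balasubramanian, K. and Erdogdu, M. A. (2020) On the ergodicity, bias and asymptotic normality of randomized midpoint sampling method. In *Advances in Neural Information Processing Systems 33*.

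Hutchinson, M. F. (1989) A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.*, **18**, 1059–1076.

Laurent, A. and Vilmart, G. (2020) Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.*, **89**, 169–202.

Lee, Y. T., Song, Z. and Vempala, S. S. (2018) Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

Li, R., Zha, H. and Tao, M. (2022) Sqrt(d) dimension dependence of Langevin Monte Carlo. In *International Conference on Learning Representations*.

Novikov, E. A. (1965) Functionals and the random-force method in turbulence theory. *Sov. Phys. JETP*, **20**, 1290–1294.

Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd edn. Berlin: Springer.

OpenAI (2026) Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

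Pedrotti, F. and Whalley, P. A. (2026) Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

Talay, D. and Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, **8**, 483–509.

Wong, E. and Zakai, M. (1965) On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.*, **36**, 1560–1564.

Zarantonello, E. H. (1960) Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin.
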